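# Adaptive Monte Carlo augmented with imperfectly trained normalizing flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal distributions can be sampled by combining local moves with independent proposals from a generative model trained on the walkers themselves. Gabrié, Rotskoff, and Vanden-Eijnden proved that this scheme converges exponentially at a barrier-independent rate. They assume that the model reproduces the law of the walkers exactly, that this law dominates a multiple of the target, that time is continuous, and that there are infinitely many walkers. We remove these idealizations. For arbitrary targets, we extend their bound to initial laws with no lower bound and quantify sharply the error left by imperfect training. For targets whose modes mix locally, we show that no error is left: the χ² divergence decays exponentially even if the model is wrong on most of every mode. The exponent is explicit, optimal under our hypotheses, and independent of the barriers and of the number and weights of the modes. Maximum likelihood over a misspecified convex class satisfies the hypotheses as soon as the class partly overlaps each mode. The result also holds in discrete time with finitely many walkers, whose number is logarithmic in the accuracy up to a log-log factor.

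## I. Introduction

A local Markov chain Monte Carlo (MCMC) sampler explores each mode of a density $\rho_*$ quickly but rarely moves between modes. Gabrié, Rotskoff, and Vanden-Eijnden [1] (GRV below) supply the missing moves with a normalizing flow. Its density $\hat\rho_t$ serves as an independent Metropolis–Hastings proposal, attempted at rate $\alpha$. It is fitted by maximum likelihood to the walkers, whose density is $\rho_t$.

Their main theorem concerns $D_t=\int\rho_t^2/\rho_*\,dx-1$. In continuous time and with infinitely many walkers, it states that

$$
D_t\le \frac{D_0}{\big(1+G(e^{\alpha t}-1)\big)^2}\qquad\text{if }\ \hat\rho_t=\rho_t\ \text{ for all } t\ \text{ and }\ G=\inf\frac{\rho_0}{\rho_*}>0. \tag{1}
$$

Neither hypothesis is realistic. A trained flow never matches its data exactly, and walkers started near the centers of the modes do not dominate the tails of the target. Other guarantees allow $\hat\rho_t\ne\rho_t$, but ask instead for pointwise lower bounds on $\hat\rho_t/\rho_*$ [2–5]. A small training loss implies no such bound. If $\hat\rho/\rho_*$ is not bounded below, the independence sampler alone is not even geometrically ergodic [6].

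We derive convergence from what training does provide. Our contributions are:

- For every target, we prove a bound that contains Eq. (1) as a special case, needs no lower bound on $\rho_0/\rho_*$, and tolerates a training error (Theorem 1).
- When the local dynamics mixes within modes, we prove exponential convergence with an imperfect flow, in continuous and discrete time (Theorem 2, our main result). Its hypothesis on the flow follows from near-stationarity of the training loss, even if the loss stays large (Proposition 3).
- We extend this result to finitely many walkers (Theorem 5). One version lets the same walkers train the flow at every step. Another uses an explicit training rule and assumes nothing about the success of the optimization.

The analysis also quantifies two observations made in [1]:

- Local moves are needed. Without them, an arbitrarily small training error can prevent convergence.
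- Each mode must be seeded, but crudely. One initial law per mode, within total variation distance $1/2$ of it, is enough (Proposition 4).

## II. Sampling with Local and Nonlocal Moves

### A. Evolution of the density

Let $\Omega=\{\rho_*>0\}\subset\mathbb R^d$, $\nu_*(dx)=\rho_*(x)dx$ and $\langle f\rangle=\int f\,d\nu_*$. Set $g_t=\rho_t/\rho_*$ and $\hat g_t=\hat\rho_t/\rho_*$. Proposals that fall outside $\Omega$ are rejected. We assume $D_0<\infty$, and write TV for the total variation distance, with values in $[0,1]$.

The resampling step has the Markov kernel $I+J_t$, where

$$
J_tf(x)=\int_\Omega\min\big(\hat g_t(x),\hat g_t(y)\big)\big(f(y)-f(x)\big)\,\nu_*(dy).
$$

In continuous time, the density obeys

$$
\partial_tg_t=Lg_t+\alpha J_tg_t. \tag{2}
$$

Here $L$ generates any $\nu_*$-reversible Markov semigroup. The Langevin generator $L=\Delta+\nabla\log\rho_*\cdot\nabla$ gives the equation studied by GRV.

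In discrete time, let $P$ be any $\nu_*$-reversible kernel, such as Metropolis-adjusted Langevin, and let $\alpha\le1/8$. At each step a walker moves by $P$ with probability $1/4$, attempts resampling with probability $\alpha$, and otherwise stays put. Then

$$
g_{t+1}-g_t=Lg_t+\alpha J_tg_t,\qquad L=\tfrac14(P-I). \tag{3}
$$

In both cases $\mathcal E(f)=-\langle fLf\rangle$ denotes the Dirichlet form.

### B. Metastable targets

We say that the target *mixes locally* at rate $\lambda>0$ if there are probability densities $\mu_m$ and weights $w_m$ such that, for all $f$,

$$
\rho_*=\sum_{m=1}^Kw_m\mu_m,\qquad \mathcal E(f)\ge\lambda\sum_{m=1}^Kw_m\operatorname{Var}_{\mu_m}(f). \tag{M}
$$

We write $w=\min_mw_m>0$, and use $\mu_m$ also for the corresponding measure.

This is the usual description of multimodality [7–9]. For Langevin dynamics it holds whenever each $\mu_m$ has Poincaré constant at most $1/\lambda$. The modes may overlap, the barriers between them are arbitrary, and the decomposition need not be known.

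## III. Adaptive MCMC with an Imperfect Flow

### A. Convergence for arbitrary targets

We begin with the setting of Eq. (1), in which nothing is assumed about the target.

**Theorem 1.** *Let $g_t$ solve Eq. (2), with $\mathrm{TV}(\rho_t,\hat\rho_t)\le\epsilon$ for all $t$. Take $c\in(0,1]$ such that $G_0=\langle\min(g_0,c)\rangle-\epsilon>0$, and let $G_t$ solve $\dot G_t=\alpha G_t(1-2\epsilon-G_t)_+$. Then*

$$
\mathrm{TV}(\rho_t,\rho_*)\le1-\epsilon-\min(G_t,\,G_0/c). \tag{4}
$$

*If $\epsilon=0$, then with $D_{\rm fl}=c/G_0-1$,*

$$
D_t\le D_{\rm fl}+\frac{(D_0-D_{\rm fl})_+}{\big(1+G_0(e^{\alpha t}-1)\big)^2}. \tag{5}
$$

The proof is in Appendix A. If $\inf g_0>0$, the choice $c=\inf g_0$ gives $D_{\rm fl}=0$, and Eq. (5) is exactly Eq. (1). If only $g_0>0$ almost everywhere, then $D_{\rm fl}\to0$ as $c\to0$, so $D_t$ still tends to zero.

For $\epsilon>0$, Eq. (4) has an error floor. Section IV A shows that it cannot be removed without using the local dynamics.

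### B. Exponential convergence under local mixing

Fix $\gamma,\kappa,G\in(0,1]$. We replace the infimum in Eq. (1) by a quantile:

$$
\nu_*(g_0<G)\le\kappa w/4. \tag{C}
$$

This holds for some $G$ whenever $g_0>0$ almost everywhere. We replace exact learning by

$$
\mu_m\big(\{\hat\rho_t\ge\gamma\rho_t\}\cup\{g_t\le G/2\}\big)\ge\kappa\qquad\text{for all } m \text{ and } t. \tag{F}
$$

Thus the flow must match its own training density up to a factor $\gamma$, from one side only, and only on a fraction $\kappa$ of each mode. It is excused wherever the walkers are rare. Elsewhere it may vanish, and the set where it is accurate may change arbitrarily with time.

**Theorem 2.** *Let $g_t$ solve Eq. (2) or Eq. (3), and assume (M), (C) and (F). Set $a=\alpha\gamma\kappa$ and*

$$
r=\tfrac12\Big(a+\lambda-\sqrt{(a+\lambda)^2-4\kappa a\lambda}\Big)\ \ge\ \tfrac12\min(\alpha\gamma\kappa^2,\ \kappa\lambda). \tag{6}
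$$

*There is an absolute constant $C$ such that*

$$
D_t\le D_0\,e^{-2r(t-t_*)}\qquad\text{for all } t\ge t_*=\frac Cr\log\frac{2(1+D_0)}{\kappa wG}. \tag{7}
$$

*For $t\ge t_*$, the generator $L+\alpha J_t$ has spectral gap at least $r/2$. The bound on $D_t$ uses (F) only at times before $t$.*

Exact learning corresponds to $\gamma=\kappa=1$. If $\alpha\le\lambda$, Eq. (7) then has the same exponent $2\alpha$ as Eq. (1). In general the exponent does not depend on the barriers, $K$, $w$ or $G$.

A spectral gap estimate alone does not give this result. The gap can initially be of order $\alpha G$, which would give a waiting time of order $1/G$. The minimum principle used by GRV is also unavailable, since $\inf g_t$ need not grow when the flow has holes.

In Appendix B we instead shift $g_t$ to a density $h_t$ that is bounded below. We then show that $\log\langle h^2\rangle+\log\langle h^{-1}\rangle+\langle h\log h\rangle$ is a Lyapunov function with a dissipation rate that does not depend on $G$.

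### C. Adaptation

GRV train the flow on the loss $\mathcal L_t[\hat\rho]=-\int\rho_t\log\hat\rho\,dx$. To connect this loss to (F), suppose that the model contains densities $q_1,\dots,q_K$ with

$$
\mu_m(q_m\ge\theta\mu_m)\ge\sigma,\qquad m=1,\dots,K, \tag{O}
$$

for some $\theta,\sigma\in(0,1]$. It need not be known which members of the model these are. For example, $\mathrm{TV}(q_m,\mu_m)\le1-\omega$ gives $\theta=\sigma=\omega/2$, because $\omega\le\int\min(q_m,\mu_m)\le\theta+\mu_m(q_m\ge\theta\mu_m)$.

We call $\hat\rho$ *$s$-stationary* for a loss $\mathcal L$ if $\mathcal L[\hat\rho]$ is finite and

$$
\mathcal L[(1-s)\hat\rho+sq_m]\ge\mathcal L[\hat\rho]-s,\qquad m=1,\dots,K. \tag{8}
$$

**Proposition 3.**

*(a) If $\mathrm{TV}(\rho_t,\hat\rho_t)\le\eta^2wG/2$ for some $\eta\in(0,1)$, then (F) holds at time $t$ with $\gamma=\kappa=1-\eta$.*

*(b) Assume (O) and let $0<s\le\sigma wG/32$. If $\hat\rho_t$ is $s$-stationary for $\mathcal L_t$, then (F) holds at time $t$ with*

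$$
\gamma=\theta\sigma/16,\qquad\kappa=\sigma/2. \tag{9}
$$

Eq. (8) holds whenever $\hat\rho_t$ is within $s$ of the minimal loss over a convex class containing the $q_m$. The mixtures of pretrained flows used in [1] form such a class. It also holds, for any architecture, if $D_{\rm KL}(\rho_t\|\hat\rho_t)\le s$.

In the convex case the class need not approximate $\rho_t$ at all. If it merely contains a density at distance at most $1-\omega$ from each mode, maximum likelihood yields Eq. (7) with

$$
r\ge\min\big(\alpha\omega^4/2048,\ \lambda\omega/8\big).
$$

### D. Initialization

Condition (C) follows from a rough start in each mode.

**Proposition 4.** *Assume (M), and let $\chi_m$ be densities with $\mathrm{TV}(\chi_m,\mu_m)\le1/2$. Start from $K^{-1}\sum_m\chi_m$ and run the local dynamics alone for a time $\tau\ge4\lambda^{-1}\log(4/(\kappa w))$. The resulting density satisfies (C) with $G=\kappa w/(32K)$.*

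Both propositions are proved in Appendix C.

### E. Finitely many walkers

We now draw $n$ walkers $x_i(0)$ independently from $\rho_0$. At each step $t=0,\dots,k-1$, we fit $\hat\rho_t$ and then move the walkers independently by the rule preceding Eq. (3). We consider two ways of training.

**Rule A (any optimizer, all walkers reused).** The proposal belongs to a fixed family of $N$ densities. For example, $N=2^b$ for a flow stored in $b$ bits. The optimizer is arbitrary, provided that its output is $s$-stationary for the empirical loss $-n^{-1}\sum_i\log\hat\rho(x_i(t))$.

**Rule B (explicit updates, fresh batches).** Fix a dictionary of densities $q^1,\dots,q^N$ that includes $q_1,\dots,q_K$ and whose sum is positive on $\Omega$. At step $t$, let $y_1,\dots,y_\ell$ be the positions of the next $\ell$ walkers not yet used for training.

1. Set $p_j=1/N$ for all $j$.
2. For $i=1,\dots,\ell$, set $\hat\rho^{\,i}=\sum_jp_jq^j$, then update $p_j\leftarrow p_j\big(1-s+s\,q^j(y_i)/\hat\rho^{\,i}(y_i)\big)$.
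3. Output $\hat\rho_t=\ell^{-1}\sum_i\hat\rho^{\,i}$.

The update is a stochastic gradient step on the loss in multiplicative form, known as predictive recursion or Soft-Bayes [10, 11]. It keeps $\sum_jp_j=1$.

Under either rule, let $\rho_t$ solve Eq. (3) with the proposals actually produced. Given these proposals, $\rho_t$ is the law of any walker that follows them without being used for training.

**Theorem 5.** *Assume (M), (O) and (C), with $\gamma,\kappa$ as in Eq. (9). Let $\delta\in(0,1)$, $0<s\le\sigma wG/32$, and*

$$
\ell=\Big\lceil\frac1s\log\frac{NKk}{\delta}\Big\rceil,\qquad n\ge k\ell.
$$

*Under Rule A or Rule B, with probability at least $1-\delta$, Eq. (7) holds for all $t_*\le t\le k$. On the same event, the kernels used at steps $t_*\le t<k$ have spectral gap at least $r/2$.*

*Under Rule A, the training walkers also satisfy, for any fixed $|\varphi|\le1$ and with probability at least $1-\delta$,*

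$$
\Big|\frac1n\sum_{i=1}^n\varphi(x_i(k))-\langle\varphi\rangle\Big|\le\sqrt{D_k}+\sqrt{\frac{2\big(k\log N+\log(2/\delta)\big)}n}. \tag{10}
$$

The proof is in Appendix D. With the initialization of Proposition 4, reaching $D_k\le\varepsilon$ takes

$$
k=O\Big(\frac1r\log\frac{2(1+D_0)}{\sigma w\varepsilon}\Big)\ \text{steps and}\quad n=O\Big(\frac{kK}{\sigma^2w^2}\log\frac{2NKk}\delta\Big)\ \text{walkers}.
$$

The barriers do not appear in these bounds, and neither does the dimension, except through the stated parameters.

## IV. Examples Showing Sharpness

### A. The error floor

Take $L=0$ and $0<\epsilon<1$. Let $A$ satisfy $\{g_0<c\}\subset A\subset\{g_0\le c\}$ for some $c\le1$, and have mass $\epsilon$ under $\rho_0$. Then $G_0/c=1-\nu_*(A)$. If $\nu_*(A)>2\epsilon$, Eq. (4) gives $\mathrm{TV}(\rho_t,\rho_*)\le\nu_*(A)-\epsilon$ after a finite time.

Now let $\hat\rho_t$ be $\rho_t$ conditioned on $A^c$. No walker enters or leaves $A$. The training error is therefore always $\epsilon$, and $\mathrm{TV}(\rho_t,\rho_*)\ge\nu_*(A)-\epsilon$ for all $t$. The floor in Eq. (4) is thus attained for every such initial law.

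### B. The exponent

Take two modes with disjoint supports and equal weights, and let $Lf=\lambda(\mu_m(f)-f)$ on mode $m$. Then (M) holds. Choose $S$ with $\mu_1(S)=\mu_2(S)=\kappa<1$, and $\gamma'\in(\gamma,1/\kappa]$. Let $\hat g=\gamma'1_S$, with the remaining proposal mass outside $\Omega$.

Consider functions equal to $\pm f_1$ on $S$ and $\pm f_2$ off $S$, with opposite signs on the two modes. On them, $-L-\alpha J$ acts as a $2\times2$ matrix with trace $\lambda+a'$ and determinant $\kappa a'\lambda$, where $a'=\alpha\gamma'\kappa$. Its smaller eigenvalue $r'$ is given by Eq. (6) with $\gamma'$ in place of $\gamma$.

If $g_0-1$ is a small multiple of the eigenfunction, then (C) and (F) hold with $G=1/2$, and $D_t=D_0e^{-2r't}$ under Eq. (2). Letting $\gamma'\downarrow\gamma$ shows that the exponent in Theorem 2 cannot be increased, for any $\alpha,\lambda,\gamma$ and $\kappa<1$.

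### C. The training tolerance

Keep this $L$, but give the first mode weight $w\le1/2$. Let $g_0$ be constant on each mode and equal to $G<1$ on the first. The proposal $\hat\rho=\mu_2$ has training error $wG$, and the density never changes. Proposition 3(a) gives exponential convergence for every error below $wG/2$, so this threshold is sharp within a factor of two.

The factor $1/(wG)$ in the number of walkers is also natural. With many fewer walkers, the first mode is likely to start empty.

## V. Conclusions

### A. Relation to Earlier Work

The sampler, Eq. (2), and the logistic growth behind Eq. (1) are due to GRV [1]. Maximum likelihood adaptation of independence proposals was studied earlier in [12]. The closest convergence results are the following.

- Clarté, Diez, and Feydy [2] prove exponential convergence of nonlinear Metropolis samplers on compact domains, with proposals bounded below.
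- Brofos et al. [3] prove ergodicity of flow adaptation when the adaptation diminishes and $\rho_*/\hat\rho$ is bounded with high probability.
- Samsonov et al. [4] obtain geometric ergodicity of local-global kernels from a drift condition and importance weights bounded on its level sets.
- Hofstadler and Rudolf [5] bound the mean squared error of increasingly rare flow adaptation on compact spaces, with flow densities bounded below.

Theorem 2 requires no pointwise bound on the proposal, no compactness, and no decay of the adaptation.

Barrier-independent rates are also known for birth-death dynamics [13–15]. These use the exact density $\rho_t$ and conditions on the initial density ratio, which were recently removed for strongly log-concave targets [16]. Under assumptions like (M), Koehler, Lee, and Vuong [17] obtain guarantees starting from samples of the target. Lee and Santana-Gijzen [18] obtain them from warm starts, for a tempering algorithm and under conditions on tilted modes.

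Several of our tools are borrowed. The final spectral gap estimate is a decomposition argument in the spirit of [7, 8, 19]. The reverse χ² divergence appears as a Lyapunov function in [1, 15]. Proposition 3(b) uses a truncated form of the optimality condition for mixture likelihoods [20, 21]. The analysis of Rule B uses the regret argument of [11], and that of Rule A uses the description-length argument of [22]. The new steps are the moving-level estimate of Appendix A and the Lyapunov inequality of Appendix B, which connect these tools to the adaptive dynamics.

### B. Outlook

Some gaps with practice remain. Our discrete scheme chooses its move at random and requires a reversible local kernel, which excludes unadjusted Langevin steps. Theorem 5 covers a training period of prescribed length, after which the proposal can be frozen. The constant $C$ is large and has not been optimized.

Rule A assumes that the optimizer reaches Eq. (8), which we do not prove for gradient descent on a single deep flow. Rule B needs no such assumption and uses polynomially many evaluations of the target, but its arithmetic cost is linear in $N$. Finally, $\theta$ and $\sigma$ can be exponentially small in the dimension for a poor model. Designing architectures with provable overlap is the natural next problem.

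## Appendix A: Convergence Analysis for Arbitrary Targets

### 1. Conventions

Double integrals are taken against $\nu_*(dx)\nu_*(dy)$. Inside them, $f$ and $\tilde f$ stand for $f(x)$ and $f(y)$.

For given proposals, assumed measurable in time, Eqs. (2) and (3) are linear. Their solution operators are Markov and preserve $\nu_*$. Hence $\langle\Phi(g_t)\rangle$ is nonincreasing for every convex $\Phi$.

In Eq. (2), $L$ is self-adjoint and $\|J_t\|\le2$ on $L^2(\nu_*)$. The solution is therefore continuous in $L^2(\nu_*)$, and $\partial_tg$ and $Lg$ lie in $L^2_{\rm loc}((0,\infty);L^2(\nu_*))$ [23, Theorem 3.6]. This justifies the chain rules below. Differential inequalities are meant for almost every $t$.

### 2. Total variation bound

Set $\zeta=G_0/c$, $c_t=G_t/\zeta$, and $O_t=\langle\min(g_t,c_t)\rangle-\epsilon$. We claim that

$$
O_t\ge G_t\qquad\text{for all } t\ge0. \tag{A1}
$$

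Let $A=\{g_t<c_t\}$ and $p=\langle1_Ag_t\rangle$, so that $O_t=p+c_t\nu_*(A^c)-\epsilon$. Differentiating $\min(g_t,c_t)$ gives

$$
c_t\frac d{dt}\frac{O_t}{c_t}=\langle1_A\partial_tg_t\rangle-\frac{\dot c_t}{c_t}(p-\epsilon). \tag{A2}
$$

By reversibility, the local dynamics carries a nonnegative net flux into a sublevel set of $g_t$, so $\langle1_ALg_t\rangle\ge0$.

For $x\in A$ and $y\notin A$ we have $g(x)<g(y)$, and hence

$$
\min\big(\hat g(x),\hat g(y)\big)\ge\min\big(\hat g(x),g(x)\big)\,\min\big(1,\hat g(y)/g(y)\big).
$$

Also $g(y)-g(x)\ge g(y)-c_t$. It follows that

$$
\langle1_AJ_tg\rangle\ge\big\langle1_A\min(\hat g,g)\big\rangle\,\big\langle(g-c_t)_+\min(1,\hat g/g)\big\rangle\ge(p-\epsilon)_+(1-2\epsilon-O_t)_+ .
$$

The last step uses $\langle(g-\hat g)_+\rangle\le\epsilon$ in each factor, and $\langle(g-c_t)_+\rangle=1-\epsilon-O_t$.

Since $\dot c_t/c_t=\alpha(1-2\epsilon-G_t)_+$, the right side of Eq. (A2) is at least

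$$
\alpha(p-\epsilon)_+\big[(1-2\epsilon-O_t)_+-(1-2\epsilon-G_t)_+\big].
$$

This is nonnegative whenever $O_t/c_t\le\zeta$. Because $O_0/c_0=\zeta$, Eq. (A1) follows.

While $c_t\le1$, we obtain $\mathrm{TV}(\rho_t,\rho_*)=1-\langle\min(g_t,1)\rangle\le1-\epsilon-G_t$. If $c_t$ reaches $1$, then $G_t=\zeta$ at that time, and the distance does not increase afterwards. This proves Eq. (4).

### 3. The χ² bound

Let $\epsilon=0$ and $\psi=\min(1,g_t/c_t)$. By Eq. (A1), $\langle\psi\rangle\ge\zeta$. Since $\min(g,\tilde g)\ge c_t\psi\tilde\psi$,

$$
\dot D_t\le-\alpha c_t\iint\psi\tilde\psi\,(g-\tilde g)^2=-2\alpha c_t\langle\psi\rangle\min_{b\in\mathbb R}\langle\psi(g-b)^2\rangle.
$$

With $\bar b=\max(b,c_t)$, we have pointwise

$$
\psi(g-b)^2\ge g^2-2\bar bg+\bar b^2\psi.
$$

Indeed, if $b\ge c_t$, the difference of the two sides is $(1-\psi)g(2b-g)\ge0$. If $b<c_t$, the right side equals $(g-c_t)^2$ where $g\ge c_t$, and equals $g(g-c_t)\le0$ elsewhere.

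Integrating gives $\langle\psi(g-b)^2\rangle\ge1+D_t-2\bar b+\bar b^2\zeta\ge1+D_t-1/\zeta=D_t-D_{\rm fl}$. Therefore

$$
\dot D_t\le-2\alpha G_t(D_t-D_{\rm fl})_+ .
$$

Eq. (5) follows from $\alpha\int_0^tG_u\,du=\log(1+G_0(e^{\alpha t}-1))$. ∎

## Appendix B: Convergence Analysis under Local Mixing

### 1. Local moves fill the holes of the flow

For any $a>0$, let $\Lambda(a,\kappa)$ be the smaller root of $b^2-(a+\lambda)b+\kappa a\lambda$:

$$
\Lambda(a,\kappa)=\frac{2\kappa a\lambda}{a+\lambda+\sqrt{(a+\lambda)^2-4\kappa a\lambda}}.
$$

The square root lies between $|a-\lambda|$ and $a+\lambda$, so

$$
\tfrac12\kappa\min(a,\lambda)\le\Lambda(a,\kappa)\le\kappa\min(a,\lambda).
$$

In particular $r=\Lambda(\alpha\gamma\kappa,\kappa)$ lies in $[r_0/2,r_0]$, where

$$
r_0=\min(\alpha\gamma\kappa^2,\kappa\lambda).
$$

Replacing $\kappa$ by $(1-\xi)\kappa$, with $0\le\xi<1$, multiplies the denominator of $\Lambda$ by at most $1+\sqrt\xi$. Hence

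$$
\Lambda(a,(1-\xi)\kappa)\ge(1-\sqrt\xi)\,\Lambda(a,\kappa). \tag{B1}
$$

**Lemma B1.** *Assume (M). If $0\le\psi_m\le1$ and $\mu_m(\psi_m)\ge\kappa$ for all $m$, then*

$$
\mathcal E(f)+a\sum_mw_m\mu_m(\psi_mf^2)\ge\Lambda(a,\kappa)\langle f^2\rangle.
$$

*Proof.* Take $0\le b<\Lambda(a,\kappa)$ and set $V=\lambda-b+a\psi_m>0$. By convexity,

$$
\mu_m(1/V)\le\frac{1-\kappa}{\lambda-b}+\frac\kappa{\lambda-b+a}\le\frac1\lambda .
$$

The last inequality is equivalent to $b^2-(a+\lambda)b+\kappa a\lambda\ge0$. Cauchy–Schwarz gives $\lambda\mu_m(f)^2\le\mu_m(Vf^2)$, that is,

$$
\lambda\operatorname{Var}_{\mu_m}(f)+a\mu_m(\psi_mf^2)\ge b\,\mu_m(f^2).
$$

Sum over $m$ with weights $w_m$, use (M), and let $b\uparrow\Lambda(a,\kappa)$. ∎

For a set $S$ and nonzero functions $\phi,\chi$, define

$$
\Gamma(\phi,\chi)=\tfrac12\iint_{S\times S}(\phi\tilde\chi-\tilde\phi\chi)^2,\qquad \sin^2(\phi,\chi)=1-\frac{\langle\phi\chi\rangle^2}{\langle\phi^2\rangle\langle\chi^2\rangle}.
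$$

These are the Gram determinant on $S$ and the squared sine of the angle in $L^2(\nu_*)$. The sine satisfies the triangle inequality, being the operator-norm distance between the projections onto the two lines.

**Lemma B2.** *Assume (M), and $\mu_m(S)\ge\kappa$ for all $m$. Then*

$$
r_0\sin^2(\phi,\chi)\le8\alpha\gamma\frac{\Gamma(\phi,\chi)}{\langle\phi^2\rangle\langle\chi^2\rangle}+4\frac{\mathcal E(\phi)}{\langle\phi^2\rangle}+4\frac{\mathcal E(\chi)}{\langle\chi^2\rangle}.
$$

*Proof.* Normalize so that $\langle\phi^2\rangle=\langle\chi^2\rangle=1$. By symmetry, assume $\langle1_S\phi^2\rangle\ge\langle1_S\chi^2\rangle$. Lemma B1 with $a=\lambda$ gives

$$
\langle f^2\rangle\le\frac2\kappa\langle1_Sf^2\rangle+\frac2{\kappa\lambda}\mathcal E(f). \tag{B2}
$$

If $\mathcal E(\phi)\ge\kappa\lambda/4$, the claim is immediate from $r_0\le\kappa\lambda$. Otherwise Eq. (B2) gives $\langle1_S\phi^2\rangle\ge\kappa/4$.

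Put $b=\langle1_S\phi\chi\rangle/\langle1_S\phi^2\rangle$. Then $|b|\le1$ and $\Gamma(\phi,\chi)=\langle1_S\phi^2\rangle\langle1_S(\chi-b\phi)^2\rangle$. Applying Eq. (B2) to $\chi-b\phi$ yields

$$
\sin^2(\phi,\chi)\le\langle(\chi-b\phi)^2\rangle\le\frac8{\kappa^2}\Gamma(\phi,\chi)+\frac4{\kappa\lambda}\big(\mathcal E(\phi)+\mathcal E(\chi)\big).
$$

Multiply by $r_0$. ∎

### 2. The Lyapunov function

**Lemma B3.** *Assume (M). Let $h_t$ solve Eq. (2) or Eq. (3), with $h_0\in L^2(\nu_*)$, $\langle h_0\rangle=1$ and $\inf h_0>0$. Suppose that at each time there is a set $S$ with $\mu_m(S)\ge\kappa$ for all $m$, on which $\hat g_t\ge\gamma h_t$. Define*

$$
X=\langle h^2\rangle,\quad Y=\langle h^{-1}\rangle,\quad H=\langle h\log h\rangle,\quad W=\log X+\log Y+H,\quad Z=e^{W/2}-1.
$$

*Then $Z_t\le Z_0e^{-r_0t/100}$.*

*Proof.* The lower bound on $h_0$ persists in time. Jensen's inequality gives $X,Y\ge1$ and $0\le H\le\log X$.

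Let $\partial$ denote the time derivative for Eq. (2), and the one-step increment for Eq. (3). We first prove

$$
\begin{aligned}
-\partial X&\ge\mathcal E(h)+\alpha\gamma\,\Gamma(h,h^{1/2}),\\
-\partial Y&\ge\mathcal E(h^{-1/2})+\tfrac12\alpha\gamma\,\Gamma(h^{-1/2},h^{1/2}),\\
-\partial H&\ge\mathcal E(h^{1/2}).
\end{aligned} \tag{B3}
$$

*Step 1: local terms.* Consider the pairs $(\Phi(u),f(u))=(u^2,u)$, $(u^{-1},u^{-1/2})$ and $(u\log u,u^{1/2})$. For each of them and all $u,z>0$,

$$
\big(f(u)-f(z)\big)^2\le2\Phi(u)+2\Phi(z)-4\Phi\big(\tfrac{u+z}2\big)\le\big(\Phi'(u)-\Phi'(z)\big)(u-z). \tag{B4}
$$

The second inequality is convexity. For the first, the middle expression equals $(u-z)^2$ in the first case and $2(u-z)^2/(uz(u+z))$ in the second. In the third it is at least $(u-z)^2/(u+z)$, because $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$. We conclude with $(u-z)^2\ge(u+z)(\sqrt u-\sqrt z)^2$.

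In continuous time, integrate Eq. (B4) against $(2\tau)^{-1}\nu_*(dx)e^{\tau L}(x,dy)$ and let $\tau\to0$. This gives the Stroock–Varopoulos type bound $-\langle\Phi'(h)Lh\rangle\ge\mathcal E(f(h))$.

In discrete time, Jensen's inequality and Eq. (B4) give

$$
\langle\Phi(h)\rangle-\big\langle\Phi\big(\tfrac{h+Ph}2\big)\big\rangle\ge\tfrac14\int\big(f(h(x))-f(h(y))\big)^2\nu_*(dx)P(x,dy)=2\mathcal E(f(h)). \tag{B5}
$$

*Step 2: resampling terms.* The symmetric rate

$$
R(x,y)=\gamma\,1_S(x)1_S(y)\min\big(h(x),h(y)\big)
$$

is at most $\min(\hat g(x),\hat g(y))$. Write $J_t=J^{(1)}+J^{(2)}$, where $J^{(1)}$ has rate $R$ and $J^{(2)}$ has the remaining rate. Both $I+J^{(1)}$ and $I+J^{(2)}$ are reversible Markov kernels.

Let $v=J^{(1)}h$. Symmetrizing in $x$ and $y$, we find

$$
-\langle hv\rangle=\tfrac12\iint R\,(h-\tilde h)^2\ge\gamma\,\Gamma(h,h^{1/2}), \tag{B6}
$$

$$
\langle v/h^2\rangle=\tfrac12\iint R\,\frac{(h-\tilde h)^2(h+\tilde h)}{h^2\tilde h^2}\ge\gamma\,\Gamma(h^{-1/2},h^{1/2}). \tag{B7}
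$$

Eq. (B6) uses $(h-\tilde h)^2\ge\max(h,\tilde h)\big(h^{1/2}-\tilde h^{1/2}\big)^2$. Eq. (B7) uses $\min(h,\tilde h)\ge h\tilde h/(h+\tilde h)$.

Neither $J^{(1)}$ nor $J^{(2)}$ can increase a convex functional. Together with Step 1, this proves Eq. (B3) in continuous time.

*Step 3: discrete time.* The transition operator is the convex combination

$$
I+L+\alpha J_t=\tfrac12\cdot\tfrac{I+P}2+3\alpha\big(I+\tfrac13J^{(1)}\big)+\alpha\big(I+J^{(2)}\big)+\big(\tfrac12-4\alpha\big)I. \tag{B8}
$$

Since $0\le-J^{(1)}\le2$ as an operator, $\langle v^2\rangle\le-2\langle hv\rangle$. Thus

$$
X-\langle(h+v/3)^2\rangle\ge-\tfrac49\langle hv\rangle. \tag{B9}
$$

Next, $\int R\,\nu_*(dy)\le1$ gives $v\ge-h$, and $R\le h$ gives $\int R\tilde h\,\nu_*(dy)\le h$. By Cauchy–Schwarz,

$$
v^2\le h\int R\,\frac{(h-\tilde h)^2}{\tilde h}\,\nu_*(dy).
$$

Dividing by $h^3$, integrating, and symmetrizing gives $\langle v^2/h^3\rangle\le\langle v/h^2\rangle$. Since $h+v/3\ge2h/3$,

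$$
\frac1{h+v/3}=\frac1h-\frac v{3h^2}+\frac{v^2}{9h^2(h+v/3)}\le\frac1h-\frac v{3h^2}+\frac{v^2}{6h^3}.
$$

Therefore

$$
Y-\langle(h+v/3)^{-1}\rangle\ge\tfrac16\langle v/h^2\rangle. \tag{B10}
$$

Apply the convexity of each functional to Eq. (B8). Eqs. (B5)–(B7), (B9) and (B10) then give Eq. (B3).

*Step 4: closing the inequality.* Put

$$
\beta_1=\sin(h^{-1/2},h^{1/2}),\qquad\beta_2=\sin(h,h^{1/2}).
$$

We have $\beta_1^2=1-1/Y$. By Jensen's inequality, $\sin^2(1,h^{1/2})=1-\langle h^{1/2}\rangle^2\le\beta_1^2$. The triangle inequality then gives $1-1/X=\sin^2(1,h)\le2\beta_1^2+2\beta_2^2$.

Since $W\le2\log(XY)$,

$$
1-e^{-W/2}\le1-\frac1{XY}\le\Big(1-\frac1X\Big)+\Big(1-\frac1Y\Big)\le3\beta_1^2+2\beta_2^2.
$$

By Lemma B2,

$$
\begin{aligned}
r_0(1-e^{-W/2})\le{}&\frac{24\alpha\gamma\,\Gamma(h^{-1/2},h^{1/2})+12\mathcal E(h^{-1/2})}Y\\
&+\frac{16\alpha\gamma\,\Gamma(h,h^{1/2})+8\mathcal E(h)}X+20\,\mathcal E(h^{1/2}).
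\end{aligned}
$$

In both time settings $\partial\log X\le\partial X/X$, and likewise for $Y$. By Eq. (B3), the right side is therefore at most $-48\,\partial W$.

In continuous time this reads $\dot Z\le-r_0Z/96$. In discrete time $r_0\le1/8$, and $e^{-x}\le1-0.96x$ for $0\le x\le0.08$. Hence

$$
1+Z_{t+1}\le(1+Z_t)\exp\Big(-\frac{r_0}{96}\frac{Z_t}{1+Z_t}\Big)\le1+Z_t-\frac{r_0}{100}Z_t .
$$

Both cases give the claim. ∎

### 3. Proof of Theorem 2

*Convergence at a rate of order $r$.* By convexity and (C),

$$
\langle(G-g_t)_+\rangle\le\langle(G-g_0)_+\rangle\le G\kappa w/4 .
$$

Since $\mu_m\le\rho_*/w$, Markov's inequality gives $\mu_m(g_t\le G/2)\le\kappa/2$. By (F), the set

$$
S_t=\{\hat g_t\ge\gamma g_t,\ g_t>G/2\}
$$

satisfies $\mu_m(S_t)\ge\kappa/2$ for all $m$.

The function $h_t=(g_t+G/2)/(1+G/2)$ solves the same linear equation as $g_t$. It has mean one and satisfies $h_t\ge G/3$. On $S_t$ we have $h_t\le2g_t$, so $\hat g_t\ge\gamma h_t/2$ there.

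Lemma B3 applies with $(\gamma/2,\kappa/2)$, which lowers $r_0$ by a factor of at most eight. Since $Z_0\le X_0Y_0\le3(1+D_0)/G$, we get

$$
Z_t\le3(1+D_0)G^{-1}e^{-rt/800}.
$$

Moreover $D_t=(1+G/2)^2(X_t-1)$ and $X_t\le(1+Z_t)^2$. Thus $D_t\le7Z_t$ once $Z_t\le1$.

Define $\xi_t=2\kappa^{-1}\sqrt{D_t/w}$ and

$$
t_1=\frac{800}r\log\frac{84\cdot256\,(1+D_0)}{\kappa^2wG},
$$

rounded up in discrete time. The preceding bounds give

$$
\sqrt{\xi_t}\le\tfrac14e^{-r(t-t_1)/3200}\qquad\text{for } t\ge t_1. \tag{B11}
$$

*The sharp exponent.* Let $t\ge t_1$ and $\psi=1_{S_t}\min(g_t,1)$. The indicator of the set in (F) is at most $\psi+2(1-g_t)_+$. Also $\mu_m((1-g_t)_+)\le\sqrt{D_t/w}$. Hence $\mu_m(\psi)\ge(1-\xi_t)\kappa$ for all $m$.

We have $\min(\hat g_t(x),\hat g_t(y))\ge\gamma\psi(x)\psi(y)$. With $b=\langle\psi f\rangle/\langle\psi\rangle$, it follows that

$$
-\langle fJ_tf\rangle\ge\gamma\langle\psi\rangle\langle\psi(f-b)^2\rangle\ge(1-\xi_t)\gamma\kappa\langle\psi(f-b)^2\rangle.
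$$

Apply Lemma B1 to $f-b$, with $a=\alpha\gamma\kappa$, and use Eq. (B1):

$$
\mathcal E(f)-\alpha\langle fJ_tf\rangle\ge(1-\xi_t)(1-\sqrt{\xi_t})\,r\operatorname{Var}_{\nu_*}(f).
$$

By Eq. (B11), the spectral gap at time $t$ is at least

$$
r_t=r\big(1-\tfrac12e^{-r(t-t_1)/3200}\big)\ge r/2 .
$$

In continuous time, $\dot D_t\le-2r_tD_t$. In discrete time, $I+L+\alpha J_t$ is self-adjoint with spectrum in $[1/4,1]$, so $D_{t+1}\le(1-r_t)^2D_t\le e^{-2r_t}D_t$.

Integrating or summing from $t_1$, and using $D_{t_1}\le D_0$, gives

$$
D_t\le D_0\exp\big(-2r(t-t_1)+3201\big).
$$

For a large enough absolute constant $C$, we have $t_*\ge t_1+1601/r$. This proves Eq. (7). ∎

## Appendix C: Verifying the Hypotheses

### 1. Proof of Proposition 3

Drop the index $t$. Let $B=\{\hat\rho<\gamma\rho,\ g>G/2\}$ be the complement of the set in (F). On $B$ we have $\rho\ge wG\mu_m/2$.

(a) With $\gamma=1-\eta$,

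$$
\mathrm{TV}(\rho,\hat\rho)\ge\int_B(\rho-\hat\rho)\,dx\ge\eta\,\frac{wG}2\,\mu_m(B).
$$

Hence $\mu_m(B)\le\eta$.

(b) We first show that (F) follows from

$$
\int_\Omega\frac{q_m\,\rho}{\hat\rho+sq_m}\,dx\le4\qquad\text{for all } m, \tag{C1}
$$

where the integrand is zero if $q_m=0$. On $B\cap\{q_m\ge\theta\mu_m>0\}$, the integrand equals

$$
\Big(\frac{\hat\rho}{q_m\rho}+\frac s\rho\Big)^{-1}\ge\mu_m\Big(\frac\gamma\theta+\frac{2s}{wG}\Big)^{-1}\ge\frac{8\mu_m}\sigma .
$$

This set therefore has $\mu_m$-measure at most $\sigma/2$. By (O), $\mu_m(B^c)\ge\sigma/2$, which is (F).

To obtain Eq. (C1), define

$$
F_{m,\hat\rho}=\log\Big(1+\frac{sq_m}{(1-s)\hat\rho}\Big)\in[0,\infty],
$$

with value zero where $q_m=0$. Then

$$
\frac{sq_m}{\hat\rho+sq_m}\le1-e^{-F_{m,\hat\rho}}\le F_{m,\hat\rho}. \tag{C2}
$$

Eq. (8) states that $\int F_{m,\hat\rho}\,\rho\,dx\le s-\log(1-s)$, and the right side is at most $3s$. Eq. (C1) follows. ∎

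### 2. Proof of Proposition 4

Let $Q=e^{\tau L}$ in continuous time and $Q=(I+L)^\tau$ in discrete time. Let $\bar\chi=K^{-1}\sum_m\chi_m$ and $g_0=Q(\bar\chi/\rho_*)$. Suppose that $B=\{g_0<G\}$ has measure $b=\nu_*(B)>\kappa w/4$.

Put $u=Q1_B$. Then $0\le u\le1$ and $\langle u^2\rangle\ge b^2$. By reversibility, $\int\bar\chi u\,dx=\langle1_Bg_0\rangle\le Gb$.

By the spectral theorem, $\langle1_Be^{zL}1_B\rangle$ and, in discrete time, $\langle1_B(I+L)^z1_B\rangle$ are log-convex in $z\ge0$. Comparing the logarithmic slope at $z=2\tau$ with its average over $[0,2\tau]$ gives

$$
\frac{\mathcal E(u)}{\langle u^2\rangle}\le\frac1{2\tau}\log\frac b{\langle u^2\rangle}\le\frac1{2\tau}\log\frac1b\le\frac\lambda8 .
$$

The functions $\psi_m=\min(1,\chi_m/\mu_m)$ satisfy $\mu_m(\psi_m)\ge1/2$ and $\mu_m(\psi_mu^2)\le\int\chi_mu\,dx$. Lemma B1, with $a=\lambda$ and $1/2$ in place of $\kappa$, gives

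$$
\frac\lambda4\langle u^2\rangle\le\frac\lambda8\langle u^2\rangle+\lambda KGb .
$$

Hence $b^2\le8KGb$, so $b\le8KG=\kappa w/4$. This is a contradiction. ∎

## Appendix D: Finitely Many Walkers

By Appendix C and Theorem 2, it suffices to prove Eq. (C1) for $(\rho_t,\hat\rho_t)$ at all steps $t<k$.

We use one concentration bound. Suppose that each $y_i$ has density $\rho$ conditionally on the past, and that each function $F_i\ge0$ is determined by the past. Set $b_i=\int(1-e^{-F_i})\rho\,dx$. The conditional mean of $e^{-F_i(y_i)}$ is $1-b_i\le e^{-b_i}$. Markov's inequality therefore gives, for every integer $M\ge1$,

$$
\mathbb P\Big(\sum_{i=1}^Mb_i>\sum_{i=1}^MF_i(y_i)+Ms\Big)\le e^{-Ms}. \tag{D1}
$$

### 1. Rule A

Draw the initial positions and all the random numbers used for the moves in advance, independently for each walker. Any deterministic sequence of proposals $(\hat\rho_0,\dots,\hat\rho_t)$ then defines $n$ independent walkers at step $t$. Their common density is the corresponding solution $\rho_t$ of Eq. (3).

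Apply Eq. (D1) to these walkers, with $M=n$ and $F_i=F_{m,\hat\rho_t}$. There are at most $kKN^k$ choices of $t$, $m$ and the sequence, and $kKN^ke^{-ns}\le\delta$. With probability at least $1-\delta$, all these choices satisfy

$$
\int\big(1-e^{-F_{m,\hat\rho_t}}\big)\rho_t\,dx\le\frac1n\sum_iF_{m,\hat\rho_t}(x_i(t))+s .
$$

In particular this holds for the sequence selected by the optimizer, whose walkers are the actual ones. For that sequence, Eq. (8) bounds the empirical mean by $3s$. Eq. (C2) then gives Eq. (C1).

For Eq. (10), apply Hoeffding's inequality at step $k$ to each of the $N^k$ sequences and take a union bound. Conclude with $|\int\varphi\rho_k\,dx-\langle\varphi\rangle|\le\sqrt{D_k}$.

### 2. Rule B

The proposals before step $t$ depend only on walkers already used for training. Conditionally on the histories of those walkers, the batch $y_1,\dots,y_\ell$ is independent with density $\rho_t$.

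Fix $m$ and put $F_i=F_{m,\hat\rho^{\,i}}$, which is determined by $y_1,\dots,y_{i-1}$. The $i$th update multiplies the weight of $q_m$ by $(1-s)e^{F_i(y_i)}$. This weight starts at $1/N$ and never exceeds one. Since $\ell s\ge\log N$,

$$
\sum_{i=1}^\ell F_i(y_i)\le\log N-\ell\log(1-s)\le3\ell s .
$$

By Eq. (D1), $\sum_ib_i\le4\ell s$ except with probability $e^{-\ell s}$. The map $\hat\rho\mapsto q_m/(\hat\rho+sq_m)$ is convex. By Eq. (C2), the averaged proposal therefore satisfies

$$
\int_\Omega\frac{q_m\rho_t}{\hat\rho_t+sq_m}\,dx\le\frac1{\ell s}\sum_{i=1}^\ell b_i\le4 .
$$

A union bound over $m$ and $t$ gives a total failure probability of at most $Kke^{-\ell s}\le\delta$. This completes the proof of Theorem 5. ∎
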